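# Two Rankings Suffice: Identifying User Accuracy in Heterogeneous Thurstone Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users each rank the same $n$ items once. Without ground truth or a third opinion, can one tell which user is more accurate? We show that in the heterogeneous Thurstone model the answer is usually yes, and that the ratio of the two accuracies can be recovered as $n$ grows. With Gumbel noise this holds for every nondegenerate distribution of item scores. With normal noise it holds if and only if that distribution is not normal. For bounded scores and light-tailed noise it holds even when the noise distribution is unknown. For normal noise, we find a differential identity for the copula of the two rankings, which yields a polynomial-time estimator with the optimal error $n^{-1/2}$. We also prove that the two rankings can be merged asymptotically as well as by an oracle that knows the accuracies and sees the users' numerical evaluations.

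## 1 Introduction

Rank aggregation combines the preferences of several users into one ordering. Users differ in reliability, and a good method should give more weight to the better ones. Jin, Xu, Gu and Farnoud (2020) formalized this with the heterogeneous Thurstone model (HTM). User $u$ perceives the score $s_i$ of item $i$ with additive noise of scale $1/\gamma_u$, and ranks items by their perceived scores. Their model covers rankings of any length. Their algorithm and analysis concern pairwise comparisons, with fresh noise in each comparison.

With pairwise data, a user evaluates each item many times, so an inaccurate user contradicts their own answers. A single full ranking contains no contradictions. With three users, one can still look for the two who agree most. With two users, the usual measures of agreement, such as Kendall's tau, are symmetric and cannot say who is responsible for a disagreement.

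In this paper, we ask whether two full rankings nevertheless reveal who the expert is. The individual scores cannot be estimated consistently, since each item is evaluated only twice. The information has to come from the shape of the scatter plot of one rank against the other.

**Our Contributions:**

- We determine exactly when two rankings identify the model under the two noise distributions of Jin et al., with no moment, support or smoothness assumption on the scores. Gumbel noise has no nondegenerate exception. Normal noise has one, normally distributed scores, and there three rankings are necessary and sufficient.
- For bounded scores and light-tailed noise, we identify the accuracy ratio without knowing the noise distribution.
- For normal noise, we give an explicit polynomial-time estimator with the optimal mean squared error $O(1/n)$. It applies to every non-normal score distribution that is not supported on a finite arithmetic progression.
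- For Gumbel or normal noise and continuous score distributions, we give an aggregation rule that asymptotically attains the oracle's Kendall's tau in all identifiable cases. In the exceptional case, no rule can do so.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the algorithms, Section 5 states the results, and Section 6 concludes. All proofs are in the appendices.

## 2 Additional Related Work

Bayesian Thurstonian models with ranker-specific noise levels were used by Lee, Steyvers and Miller (2014) and by Yi, Li and Liu (2016). Recent theory for heterogeneous judges includes consistency and asymptotic normality of likelihood estimators (Xu et al., 2026; see also Yu et al., 2026) and efficiency comparisons with the homogeneous model (Xie et al., 2026). Like Jin et al., these analyses use many independent comparisons of each item.

Estimating accuracies without ground truth goes back to Spearman (1904) and Dawid and Skene (1979). The standard identification theorems use at least three conditionally independent measurements (Anderson and Rubin, 1956; Hu and Schennach, 2008; Allman, Matias and Rhodes, 2009).

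The closest result to ours is due to Reiersøl (1950). From two *numerical* linear measurements of a latent variable with normal errors, the slope is identified if and only if the latent variable is not normal. Geary (1942) gave cumulant estimators for this problem, and Bickel and Ritov (1987) gave efficient ones. Schennach and Hu (2013) allowed an unknown regression function in one measurement. All these arguments need the noise to be additive on the observed scale. Rankings discard both scales, which amounts to applying two unknown monotone maps after the noise. We show that Reiersøl's dichotomy and the parametric rate survive this loss.

Our model is a bivariate factor copula (Krupskii and Joe, 2013; Oh and Patton, 2017) with an unrestricted factor distribution. With Gumbel noise and accuracies known to be equal, it is the shared frailty model, whose identifiability is classical (Oakes, 1989; Honoré, 1993). To our knowledge, recovery of unequal accuracies from two rankings has not been established before.

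We borrow several tools. The mixed derivative of a log density is the local dependence function of Holland and Wang (1987), and Zhang and Hyvärinen (2009) used such derivatives to identify post-nonlinear causal models. Our tail arguments are forms of identification at infinity (Chamberlain, 1986). The estimators follow the plug-in method with higher-order kernels (Goldstein and Messer, 1992) and the minimum distance method (Wolfowitz, 1957).

## 3 Modeling Two Heterogeneous Rankings

User $u\in\{1,2\}$ has accuracy $\gamma_u>0$ and evaluates item $i\in[n]$ as
$$Z_i^u=\gamma_us_i+\epsilon_i^u .$$
The noise variables are i.i.d., independent of the scores, and have a continuous, strictly increasing CDF $F$. This is the HTM evaluation $s_i+\epsilon_i^u/\gamma_u$ multiplied by $\gamma_u$, so it produces the same ranking. We observe only the ranks
$$R_i^u=\#\{j:Z_j^u\le Z_i^u\}.$$

Standard normal noise gives the heterogeneous Thurstone Case V (HTCV) model. Gumbel noise, $F(x)=\exp(-e^{-x})$, gives the heterogeneous Plackett–Luce (HPL) model, which is the full-ranking form of the HBTL model of Jin et al.

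The *parameter* is $\xi=(G,\gamma_1,\gamma_2)$, where $G$ is the score distribution. We allow two designs:

- In the *random design*, the scores are i.i.d. from $G$.
- In the *fixed design*, the scores are arbitrary numbers and $G$ is their empirical distribution.

Distributions carry the weak topology, and $G$ is *nondegenerate* if it is not a point mass. Let $S\sim G$, and let $H_u$ be the CDF of $\gamma_uS+\epsilon^u$. The copula $C_\xi$ is defined by
$$C_\xi\big(H_1(x),H_2(y)\big)=\int F(x-\gamma_1s)F(y-\gamma_2s)\,G(ds). \tag{1}$$
In the random design, $C_\xi$ determines the law of the data for every $n$. Conversely, in both designs the empirical copula
$$C_n(p,q)=\tfrac1n\#\{i:R_i^1\le np,\ R_i^2\le nq\}$$
approximates $C_\xi$ uniformly as $n$ grows (Lemma C.1).

The origin and unit of the scores are arbitrary. We write $\tilde\xi\sim\xi$ if, for some $a>0$ and $b\in\mathbb R$, we have $\tilde\gamma_u=a\gamma_u$ for both users and $\tilde G$ is the law of $S/a+b$. For a given $F$, we call $\xi$ *identifiable* if $C_{\tilde\xi}=C_\xi$ implies $\tilde\xi\sim\xi$, where $\tilde\xi$ ranges over all parameters.

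Our main target is the accuracy contrast
$$\theta(\xi)=\frac{\gamma_1^2-\gamma_2^2}{\gamma_1^2+\gamma_2^2}\in(-1,1).$$
It determines $\gamma_1/\gamma_2$, and its sign names the more accurate user.

## 4 Estimation and Rank Aggregation

Let $c(p,q)$ be a smooth positive function with $\lambda=\partial_p\partial_q\log c>0$. Define
$$\kappa=\frac{\partial_p\partial_q\log\lambda}{\lambda},\qquad D^{\pm}g=\frac{\kappa_q\,g_p\pm\kappa_p\,g_q}{\lambda},$$
where subscripts denote partial derivatives. Then set
$$W=D^-\log\frac c\lambda,\qquad V=-D^-W,\qquad N=V\,D^+W-\tfrac12\,W\,D^+V. \tag{2}$$
Both $V=V[c]$ and $N=N[c]$ are explicit rational expressions in the derivatives of $c$ of order at most seven.

The construction is geometric. The form $\lambda\,dp\,dq$ is unchanged by smooth increasing changes of either coordinate, and $\kappa$ is its curvature up to a constant factor. The quantities in (2) are therefore the same whether they are computed from ranks or from the hidden evaluations.

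**Proposition 4.1.** *In the HTCV model with nondegenerate $G$, the density $c$ of $C_\xi$ has $\lambda>0$ and satisfies*
$$N[c]=\theta(\xi)\,V[c]^2\quad\text{on }(0,1)^2. \tag{3}$$
*If $G$ is neither normal nor supported on a finite arithmetic progression, then $V[c]>0$ on a dense open set.*

Identity (3) involves neither $G$ nor the hidden scales, which suggests a plug-in estimator. Fix a closed square $Q\subset(0,1)^2$ and a smooth weight $w\ge0$, not identically zero, with support in the interior of $Q$. Fix a smooth kernel $\varphi$ supported in $[-1,1]$, with $\int\varphi=1$ and $\int t^j\varphi(t)\,dt=0$ for $1\le j\le17$.

> **Algorithm 1: Accuracy contrast for HTCV**
>
> 1. Set $h=n^{-1/36}$ and
> $$\hat c(p,q)=\frac1{nh^2}\sum_{i=1}^n\varphi\Big(\frac{p-R_i^1/n}{h}\Big)\varphi\Big(\frac{q-R_i^2/n}{h}\Big).$$
> 2. With both sums over $z\in Q\cap n^{-1}\mathbb Z^2$, compute
> $$\frac{\sum_z w(z)\,N[\hat c](z)}{\sum_z w(z)\,V[\hat c](z)^2}.$$
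> 3. **Output** this ratio, clipped to $[-1,1]$, as $\hat\theta$. If it is undefined, output $0$.

Algorithm 1 uses $O(n^3)$ arithmetic operations and evaluations of $w$, $\varphi$ and the derivatives of $\varphi$.

We next turn to aggregation in the random design. For a permutation $\pi$ of $[n]$, Kendall's tau against the true ranking is
$$\tau(\pi)=\binom n2^{-1}\sum_{i<j}\operatorname{sign}(\pi_i-\pi_j)\operatorname{sign}(s_i-s_j).$$
Put $U_i=(H_1(Z_i^1),H_2(Z_i^2))$. Given $U_i=(p,q)$, the posterior law of $s_i$ is proportional to
$$F'\big(H_1^{-1}(p)-\gamma_1s\big)\,F'\big(H_2^{-1}(q)-\gamma_2s\big)\,G(ds). \tag{4}$$
Let $\Pi_\xi(z,z')$ be the mean of $\operatorname{sign}(s-s')$ when $s$ and $s'$ are drawn independently from the posteriors at $z$ and $z'$. For $\mathbf z=(z_1,\dots,z_n)$, define
$$T_{\xi,\mathbf z}(\pi)=\binom n2^{-1}\sum_{i<j}\operatorname{sign}(\pi_i-\pi_j)\,\Pi_\xi(z_i,z_j).$$
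Then $T_{\xi,\mathbf U}(\pi)=\mathbb E[\tau(\pi)\mid\mathbf U]$. Hence the best expected tau of an oracle that knows $\xi$ and sees every $Z_i^u$ is
$$\tau_n^*=\mathbb E\max_\pi T_{\xi,\mathbf U}(\pi).$$

> **Algorithm 2: Aggregating two rankings**
>
> 1. **Input:** the rankings and a compact parameter set $\Theta$.
> 2. Choose, as a function of $C_n$, a minimizer $\hat\xi$ of $\|C_{\xi'}-C_n\|_\infty$ over $\xi'\in\Theta$.
> 3. Set $\hat U_i=(R_i^1,R_i^2)/(n+1)$.
> 4. **Output** $\hat\xi$ and a maximizer $\hat\pi$ of $T_{\hat\xi,\hat{\mathbf U}}$.

For example, $\Theta$ may consist of all parameters with $\mathbb E|S|\le b$ and $\gamma_1,\gamma_2\in[1/b,b]$. We make no claim about the running time of Algorithm 2.

## 5 Theoretical Analysis

### 5.1 General noise distributions

We first treat noise whose distribution is unknown.

**Condition 5.1 (Light Tails).** The distribution $G$ is nondegenerate with bounded support, and for every $d>0$,
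$$\lim_{x\to-\infty}\frac{F(x-d)}{F(x)}=0,\qquad \lim_{x\to\infty}\frac{1-F(x+d)}{1-F(x)}=0 .$$

The requirement on $F$ holds, for example, for densities proportional to $\exp(-|x|^r)$ with $r>1$.

**Theorem 5.2.** *Suppose $(F,G,\gamma_1,\gamma_2)$ and $(\tilde F,\tilde G,\tilde\gamma_1,\tilde\gamma_2)$ satisfy Condition 5.1 and have the same copula. Then $\gamma_1/\gamma_2=\tilde\gamma_1/\tilde\gamma_2$.*

### 5.2 Specific models

For the two standard noise distributions, we obtain a complete classification.

**Theorem 5.3.** *In the HPL model, every parameter with nondegenerate $G$ is identifiable.*

**Theorem 5.4.** *In the HTCV model, a parameter with nondegenerate $G$ is identifiable if and only if $G$ is not normal. If $G$ is normal, every accuracy ratio in $(0,\infty)$ is compatible with its copula, but the pairwise copulas of three users determine $G$ and all three accuracies up to the origin and unit of the scores.*

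**Remark 5.5.** The exception is a common Bayesian default. With normal noise and an i.i.d. normal prior on the scores, the marginal likelihood of two rankings is symmetric in $\gamma_1,\gamma_2$ (Appendix B.2). Under an exchangeable prior on the accuracies, the posterior then never favors either user. This remains so when the actual scores are non-normal and the data do identify the better user.

### 5.3 Guarantees for the algorithms

**Condition 5.6 (Nonconstant Curvature).** The noise is standard normal, and $G$ is neither normal nor supported on a finite arithmetic progression.

The uniform score distribution in the experiments of Jin et al. satisfies the requirement on $G$, as does every other continuous non-normal distribution.

**Theorem 5.7.** *Let $\xi_0$ satisfy Condition 5.6. There are a neighborhood $\mathcal N$ of $\xi_0$ and a constant $M$ such that, in either design, for all $n$ and all data with parameter $\xi\in\mathcal N$, Algorithm 1 satisfies*
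$$\mathbb E\big(\hat\theta-\theta(\xi)\big)^2\le M/n .$$
*For all large $n$, every estimator has mean squared error at least $1/(Mn)$ at some fixed design with parameter in $\mathcal N$. This lower bound holds even if the numbers $Z_i^u$ are observed.*

**Remark 5.8.** The square $Q$ is arbitrary, and Algorithm 1 uses only rank pairs near $Q$. The same rate therefore holds if each user reports only their top $\alpha n$ items in order, for any fixed $\alpha>0$.

**Theorem 5.9.** *Consider the HPL or HTCV model in the random design, and let $\xi\in\Theta$ be identifiable. Algorithm 2 has the following properties.*

1. *For each $\eta>0$ there is $M$ such that $\Pr\big(|\theta(\hat\xi)-\theta(\xi)|>\eta\big)\le Me^{-n/M}$. In particular, if $\gamma_1\ne\gamma_2$, the better user is found with exponentially small error probability.*
2. *Under Condition 5.6, $\mathbb E\big(\theta(\hat\xi)-\theta(\xi)\big)^2=O(1/n)$.*
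3. *If $G$ has no atoms, then $\tau_n^*-\mathbb E\,\tau(\hat\pi)\to0$.*

*In contrast, suppose the noise and the nondegenerate $G$ are both normal and $\gamma_1\ne\gamma_2$. Then there is $b>0$ such that, for all $n\ge2$, every rule based on the rankings falls short of $\tau_n^*$ by at least $b$ under $(G,\gamma_1,\gamma_2)$ or under $(G,\gamma_2,\gamma_1)$.*

## 6 Conclusions and Future Work

In the HPL and HTCV models, two long rankings determine the relative accuracy of their authors, except when noise and scores are both normal. Outside that case, for continuous score distributions, numerical evaluations and known accuracies give no asymptotic advantage in Kendall's tau.

Several questions remain. We have not determined the rate for Gumbel noise, or for scores on a finite arithmetic progression. Our constants depend on the parameter, and it would be useful to know how they grow as $G$ approaches a normal law. Finally, Algorithm 1 differentiates a density estimate seven times. It shows that the optimal rate is attainable in polynomial time, but we have run no experiments, and moderate sample sizes will probably require a likelihood method.

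## Appendix A. Proof for the General Model

**Proof of Theorem 5.2.** Let $s_-<s_+$ be the endpoints of the support of $G$. For $d>0$, the probability measure proportional to $F(x-\gamma_1s)G(ds)$ gives $[s_-+2d,\infty)$ mass at most
$$\frac{F(x-\gamma_1s_--2\gamma_1d)}{F(x-\gamma_1s_--\gamma_1d)\;G([s_-,s_-+d])}.$$
By Condition 5.1, this measure converges weakly to $\delta_{s_-}$ as $x\to-\infty$. In the same way, the probability measure proportional to $(1-F(x-\gamma_1s))G(ds)$ converges to $\delta_{s_+}$ as $x\to\infty$. By (1), the copula $C$ therefore determines
$$L_-(q)=\lim_{p\downarrow0}\frac{C(p,q)}{p}=F\big(H_2^{-1}(q)-\gamma_2s_-\big),$$
$$L_+(q)=\lim_{p\uparrow1}\frac{q-C(p,q)}{1-p}=F\big(H_2^{-1}(q)-\gamma_2s_+\big).$$
Both are increasing bijections of $(0,1)$. Let $P_2=L_-\circ L_+^{-1}$, and define $P_1$ by exchanging the users. Then
$$P_u(r)=F\big(F^{-1}(r)+\gamma_u(s_+-s_-)\big),\qquad u=1,2 .$$
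The two maps are conjugate to translations by the same function $F$. As in the construction of rotation numbers, we compare their iterates. For positive integers $j,l$, we have $P_2^{\circ l}(1/2)\le P_1^{\circ j}(1/2)$ if and only if $l\gamma_2\le j\gamma_1$. Thus
$$\gamma_1/\gamma_2=\sup\big\{l/j:\ P_2^{\circ l}(1/2)\le P_1^{\circ j}(1/2)\big\},$$
and the right side depends only on $C$. ∎

## Appendix B. Proofs for the Specific Models

### B.1 Heterogeneous Plackett–Luce model

**Proof of Theorem 5.3.** Let $A=e^{\gamma_1S}$ and $B=e^{\gamma_2S}$. Their Laplace transforms $\psi_1,\psi_2$ are decreasing bijections from $(0,\infty)$ to $(0,1)$. Evaluating (1) at $(-\log x,-\log y)$ gives
$$C_\xi(\psi_1(x),\psi_2(y))=\mathbb E\,e^{-xA-yB}.$$
We claim that, for every $G$ and all $q,q_0\in(0,1)$,
$$\lim_{p\downarrow0}\frac{\log\big(C_\xi(p,q)/p\big)}{\log\big(C_\xi(p,q_0)/p\big)}=\frac{\psi_2^{-1}(q)}{\psi_2^{-1}(q_0)}. \tag{5}$$

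We use the following fact. If a finite nonzero measure $\mu$ on $[0,\infty)$ has smallest support point $a_0$, then $e^{-xa}\mu(da)$, normalized, tends weakly to $\delta_{a_0}$ as $x\to\infty$. Indeed, its mass beyond $a_0+2d$ is at most $e^{-xd}\mu([0,\infty))/\mu([a_0,a_0+d])$.

Write $p=\psi_1(x)$, $q=\psi_2(y)$ and $q_0=\psi_2(y_0)$. Then $C_\xi(p,q)/p=\mathbb E_xe^{-yB}$, where $\mathbb E_x$ is expectation after reweighting by $e^{-xA}$. Let $a_0=\operatorname{ess\,inf}A$.

If $a_0>0$, then $\log\mathbb E_xe^{-yB}\to-y\,a_0^{\gamma_2/\gamma_1}$, which gives (5).

If $a_0=0$, then $\mathbb E_xe^{-yB}\to1$, so the ratio in (5) is asymptotic to
$$\frac{\mathbb E_x(1-e^{-yB})}{\mathbb E_x(1-e^{-y_0B})}.$$
This is the mean of $(1-e^{-yB})/(1-e^{-y_0B})$ after reweighting by $e^{-xA}(1-e^{-y_0B})$. The reweighted law concentrates at $A=0$, and the integrand is bounded and tends to $y/y_0$ there. This proves (5).

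Now let $C_{\tilde\xi}=C_\xi$. By (5), $\tilde\psi_2^{-1}$ is a positive multiple of $\psi_2^{-1}$. Uniqueness of Laplace transforms shows that $\tilde B$ has the law of a positive multiple of $B$. The same holds for user 1, so there are constants $b_u$ with
$$\tilde S\overset d=(\gamma_u/\tilde\gamma_u)S+b_u,\qquad u=1,2 .$$
Since $S$ has two distinct quantiles, the two slopes must be equal. Hence $\tilde\xi\sim\xi$. ∎

### B.2 Heterogeneous Thurstone Case V model

Put $X=\gamma_1(\gamma_1S+\epsilon^1)$ and $Y=\gamma_2(\gamma_2S+\epsilon^2)$. This pair has copula $C_\xi$ and density
$$f(x,y)=\frac1{2\pi\gamma_1\gamma_2}\exp\Big(-\frac{x^2}{2\gamma_1^2}-\frac{y^2}{2\gamma_2^2}+K(x+y)\Big), \tag{6}$$
where
$$K(t)=\log\int e^{ts-(\gamma_1^2+\gamma_2^2)s^2/2}\,G(ds).$$
The function $e^K$ is entire, so $K$ is real analytic. For nondegenerate $G$ we have $K''>0$, because $K''(t)$ is the variance of a reweighted version of $G$. Let $\omega=(K'')^{-1/2}$.

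**Lemma B.1.** *Suppose $G$ is nondegenerate and not normal, and $\omega''/\omega$ is constant. Then $\omega(t)=A_1e^{\alpha t}+A_2e^{-\alpha t}$ with $A_1,A_2,\alpha>0$, and $G$ is supported on a finite arithmetic progression.*

**Proof of Theorem 5.4.** Let $G$ be nondegenerate and not normal, and suppose $C_{\tilde\xi}=C_\xi$. All marginal densities are smooth and positive. Matching quantiles therefore gives increasing diffeomorphisms $g_1,g_2$ of $\mathbb R$ onto itself such that
$$f(x,y)=\tilde f\big(g_1(x),g_2(y)\big)\,g_1'(x)\,g_2'(y). \tag{7}$$
Taking logarithms and applying $\partial_x\partial_y$ gives
$$K''(x+y)=\tilde K''\big(g_1(x)+g_2(y)\big)\,g_1'(x)\,g_2'(y).$$
Let $a=1/g_1'$ and $b=1/g_2'$. Both $\partial_x[a(x)K''(x+y)]$ and $\partial_y[b(y)K''(x+y)]$ equal $\tilde K'''(g_1+g_2)\,g_1'g_2'$. Hence
$$\big(a'(x)-b'(y)\big)K''(x+y)+\big(a(x)-b(y)\big)K'''(x+y)=0 .$$
This says that $\partial_x+\partial_y$ annihilates $(a(x)-b(y))/\omega(x+y)$. Thus, for some smooth function $\chi$,
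$$a(x)-b(y)=\omega(x+y)\,\chi(x-y). \tag{8}$$
Applying $\partial_x\partial_y$ to (8) yields $\omega''(t)\chi(d)=\omega(t)\chi''(d)$ for all $t,d\in\mathbb R$.

Suppose $\chi\not\equiv0$. Then $\omega''/\omega$ is constant, so Lemma B.1 applies and $\chi''=\alpha^2\chi$. Write $\chi(d)=B_1e^{\alpha d}+B_2e^{-\alpha d}$ with $(B_1,B_2)\ne(0,0)$. Expanding (8) gives
$$a(x)=\text{const}+A_1B_1e^{2\alpha x}+A_2B_2e^{-2\alpha x}.$$
The positive function $a$ therefore grows exponentially at one end of the line. Then $g_1'=1/a$ is integrable at that end, which contradicts $g_1(\mathbb R)=\mathbb R$.

So $\chi\equiv0$, and $a$ and $b$ equal the same constant. Write $g_u(x)=\ell x+d_u$ with $\ell>0$. Applying $\partial_x-\partial_y$ to the logarithm of (7) eliminates $K$ and $\tilde K$:
$$-\frac{x}{\gamma_1^2}+\frac y{\gamma_2^2}=-\frac{\ell(\ell x+d_1)}{\tilde\gamma_1^2}+\frac{\ell(\ell y+d_2)}{\tilde\gamma_2^2}.$$
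It follows that $\tilde\gamma_u=\ell\gamma_u$. Since $\tilde X\overset d=\ell X+d_1$, we obtain
$$\ell^2\gamma_1^2\tilde S+\ell\gamma_1\epsilon^1\overset d=\ell\gamma_1^2S+d_1+\ell\gamma_1\epsilon^1 .$$
Cancelling the nonvanishing characteristic function of the noise shows that $\tilde S\overset d=S/\ell+\text{const}$. Hence $\tilde\xi\sim\xi$.

Now let $G$ be normal with variance $\sigma^2>0$. Then $C_\xi$ is the Gaussian copula with correlation
$$r_{12}=\rho_1\rho_2,\qquad \rho_u=\frac{\gamma_u\sigma}{\sqrt{1+\gamma_u^2\sigma^2}}.$$
For any two positive accuracies, $r_{12}$ runs through $(0,1)$ as $\sigma$ runs through $(0,\infty)$. Every accuracy ratio is therefore compatible with $C_\xi$.

Finally, add a third user. Any competing score distribution is nondegenerate, since $r_{12}>0$, and it is normal by the first part of the proof. The relation $\rho_1^2=r_{12}r_{13}/r_{23}$ and its two analogues determine each $\gamma_u\sigma$. ∎

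**Proof of Proposition 4.1.** Let $x(p)$ and $y(q)$ be the quantile functions of $X$ and $Y$, and put $t=x+y$. Then $c=f(x,y)\,x'y'$. By (6),
$$\lambda=K''(t)\,x'y'>0,\qquad \kappa=k(t),\quad\text{where } k=\frac{(\log K'')''}{K''}.$$
With $\beta=k'/K''$, the chain rule gives $D^\pm=\beta(t)(\partial_x\pm\partial_y)$. Moreover,
$$\log\frac c\lambda=-\frac{x^2}{2\gamma_1^2}-\frac{y^2}{2\gamma_2^2}+\text{a function of }t .$$
Put $\zeta=y/\gamma_2^2-x/\gamma_1^2$ and $\Sigma_\pm=\gamma_2^{-2}\pm\gamma_1^{-2}$. Since $D^-$ annihilates functions of $t$,
$$W=\beta\zeta,\qquad V=\beta^2\Sigma_+,\qquad D^+W=2\beta\beta'\zeta+\beta^2\Sigma_-,\qquad D^+V=4\beta^2\beta'\Sigma_+ .$$
The terms containing $\zeta$ cancel in $N$, leaving
$$N=\beta^4\Sigma_+\Sigma_-=(\Sigma_-/\Sigma_+)V^2=\theta(\xi)V^2 .$$

For the last claim, $K''=\omega^{-2}$ gives $k=2(\omega'^2-\omega\omega'')$, and so $k'=-2\omega^2(\omega''/\omega)'$. Under the stated assumption on $G$, Lemma B.1 shows that $k'\not\equiv0$. The analytic function $\beta$ then has isolated zeros, so $V>0$ on a dense open set. ∎

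## Appendix C. Proofs of the Algorithmic Guarantees

We use three lemmas, which are proved in Appendix D. The constant $M$ may change from line to line but never depends on $n$. Write $\|\cdot\|_r$ for the $C^r(Q)$ norm, and let $\Delta_n=\|C_n-C_\xi\|_\infty$.

**Lemma C.1.** *In either design there is a random variable $\delta_n$ such that $\Delta_n\le3\delta_n$, $\max_{i,u}|R_i^u/n-H_u(Z_i^u)|\le\delta_n$, and*
$$\Pr\big(\sqrt n\,\delta_n>M_0+t\big)\le e^{-2t^2}\qquad(t\ge0),$$
*where $M_0$ is an absolute constant.*

**Lemma C.2.** *The map $\xi\mapsto C_\xi$ is continuous in the uniform norm. For normal noise, it is also continuous into $C^r(Q')$ for every $r$ and every closed square $Q'\subset(0,1)^2$.*

For a smooth function $\Gamma$ on $Q$, define, when the integrands exist,
$$I(\Gamma)=\int_Qw\,N[\Gamma_{pq}],\qquad J(\Gamma)=\int_Qw\,V[\Gamma_{pq}]^2 .$$
The next lemma shows that the derivatives in these functionals cost nothing to first order.

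**Lemma C.3.** *Let $\xi_0$ satisfy Condition 5.6. There are a neighborhood $\mathcal N$ of $\xi_0$ and constants $\eta_0,M>0$ with the following property. If $\xi\in\mathcal N$ and $\|\Gamma-C_\xi\|_9\le\eta_0$, then $J(\Gamma)$ and the functions $\Gamma_{pq}$ and $\partial_p\partial_q\log\Gamma_{pq}$ on $Q$ are all at least $1/M$, and*
$$\Big|\frac{I(\Gamma)}{J(\Gamma)}-\theta(\xi)\Big|\le M\big(\|\Gamma-C_\xi\|_0+\|\Gamma-C_\xi\|_9^2\big).$$

### C.1 Proof of Theorem 5.7

Fix a closed square $Q'\subset(0,1)^2$ containing $Q$ in its interior. Take $\mathcal N$ from Lemma C.3. By Lemma C.2, we may shrink it so that it is open and the copulas $C_\xi$, $\xi\in\mathcal N$, are bounded in $C^{18}(Q')$. Since $|\hat\theta-\theta(\xi)|\le2$, it suffices to treat $n$ so large that $Q+[-h,h]^2\subset Q'$.

On $Q$, let $\hat C$ be the convolution of $C_n$ with $h^{-2}\varphi(p/h)\varphi(q/h)$. Then $\hat C_{pq}=\hat c$. Split $C_n$ as $(C_n-C_\xi)+C_\xi$. For the first term, put the derivatives on the kernel. For the second, use Taylor's theorem and the vanishing moments of $\varphi$. This gives
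$$\|\hat C-C_\xi\|_r\le M\big(\Delta_nh^{-r}+h^{18-r}\big),\qquad 0\le r\le9 .$$
Since $h^{18}=n^{-1/2}$, we obtain
$$\|\hat C-C_\xi\|_0+\|\hat C-C_\xi\|_9^2\le Me_n,\qquad e_n:=n^{-1/2}\big(1+n\Delta_n^2\big).$$

If $e_n$ is below a sufficiently small constant, Lemma C.3 gives $|I(\hat C)/J(\hat C)-\theta(\xi)|\le Me_n$. In this case both integrands have gradient at most $Mh^{-10}$, because $\|\hat C\|_{10}\le Mh^{-10}$, the lower derivatives are bounded, and the denominators are bounded below. The two grid sums, divided by $n^2$, thus differ from $I(\hat C)$ and $J(\hat C)$ by at most $Mh^{-10}/n\le Mn^{-1/2}$. Hence
$$|\hat\theta-\theta(\xi)|\le Me_n .$$
If $e_n$ exceeds that constant, the same bound holds because of the clipping. Lemma C.1 gives $\mathbb E(n\Delta_n^2)^2\le M$, so $\mathbb Ee_n^2\le M/n$. This proves the upper bound.

For the lower bound, let $\gamma_1,\gamma_2$ be the accuracies in $\xi_0$. Choose $G'$ with bounded support such that $(G',\gamma_1,\gamma_2)\in\mathcal N$, and let $s_i$ be its $i/(n+1)$ quantile. With these scores, compare the accuracies $(\gamma_1,\gamma_2)$ and $(\gamma_1+n^{-1/2},\gamma_2)$.

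For large $n$, both parameters lie in $\mathcal N$ and their contrasts differ by at least $1/(M\sqrt n)$. The Kullback–Leibler divergence between the two laws of $(Z_i^u)$ is $\sum_is_i^2/(2n)\le M$. The two error probabilities of any test therefore sum to at least $e^{-M}/2$ (Tsybakov, 2009, Chapter 2). Applying this to the test that selects the contrast nearest the estimate proves the lower bound. ∎

### C.2 Proof of Theorem 5.9

The minimizer $\hat\xi$ exists by Lemma C.2. Since $\xi\in\Theta$,
$$\|C_{\hat\xi}-C_\xi\|_\infty\le2\Delta_n. \tag{9}$$

*Part 1.* The set $\{\xi'\in\Theta:|\theta(\xi')-\theta(\xi)|\ge\eta\}$ is compact. On it, $\|C_{\xi'}-C_\xi\|_\infty$ is continuous and, by identifiability, positive. It is therefore bounded below by a positive constant. Now apply (9) and Lemma C.1.

*Part 2.* By Lemma C.2, the copulas with parameter in $\Theta$ are bounded in $C^{18}(Q)$. We use the standard interpolation inequality $\|g\|_9^2\le M\|g\|_0\|g\|_{18}$ on a square (Hörmander, 1976, Appendix A). Together with (9), it gives $\|C_{\hat\xi}-C_\xi\|_9^2\le M\Delta_n$.

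When $\Delta_n$ is small, Lemma C.3 applies to $\Gamma=C_{\hat\xi}$. In particular, $C_{\hat\xi}$ is not the independence copula, so (3) gives $I(\Gamma)/J(\Gamma)=\theta(\hat\xi)$. Hence $|\theta(\hat\xi)-\theta(\xi)|\le M\Delta_n$. This bound is trivial when $\Delta_n$ is not small, and Lemma C.1 finishes the argument.

*Part 3.* The permutation $\hat\pi$ is a function of $\mathbf U$ and maximizes $T_{\hat\xi,\hat{\mathbf U}}$. Using exchangeability of the items,
$$0\le\tau_n^*-\mathbb E\,\tau(\hat\pi)\le2\,\mathbb E\max_\pi\big|T_{\hat\xi,\hat{\mathbf U}}(\pi)-T_{\xi,\mathbf U}(\pi)\big|\le2\,\mathbb E\big|\Pi_{\hat\xi}(\hat U_1,\hat U_2)-\Pi_\xi(U_1,U_2)\big| .$$
Realize all sample sizes on one infinite sequence of items. By Lemma C.1 and the Borel–Cantelli lemma, almost surely $\Delta_n\to0$ and $\hat U_i\to U_i$ for $i=1,2$. Fix such an outcome.

By compactness, (9) and identifiability, every subsequence has a further subsequence on which $\hat\xi\to\xi'$ for some $\xi'\sim\xi$. Along it, the marginal quantile functions converge locally uniformly. The weights multiplying $G(ds)$ in (4) are then uniformly bounded and converge locally uniformly in $s$ to a positive continuous function. The two posteriors therefore converge weakly to those under $\xi'$.

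The limits have no atoms, so $\operatorname{sign}(s-s')$ is almost surely continuous under their product. It follows that
$$\Pi_{\hat\xi}(\hat U_1,\hat U_2)\to\Pi_{\xi'}(U_1,U_2)=\Pi_\xi(U_1,U_2).$$
The limit does not depend on the subsequence, and bounded convergence proves Part 3.

*The normal exception.* Let $G$ have variance $\sigma^2$, and let $\xi'=(G,\gamma_2,\gamma_1)$. The vector $\mathbf U$ has the same law under $\xi$ and $\xi'$. Under $\xi$, the posterior of $s_i$ is normal with fixed variance, and its mean increases with $\gamma_1Z_i^1+\gamma_2Z_i^2$. So $\Pi_\xi(U_i,U_j)$ has the sign of
$$\sum_{u=1}^2v_u\big(\Phi^{-1}(U_i^u)-\Phi^{-1}(U_j^u)\big),\qquad v_u=\gamma_u\sqrt{1+\gamma_u^2\sigma^2},$$
where $\Phi$ is the standard normal CDF. The oracle matches all these signs by sorting.

Under $\xi'$, the unequal weights $v_1,v_2$ are exchanged. Thus the event $E$ that $\Pi_\xi(U_1,U_2)$ and $\Pi_{\xi'}(U_1,U_2)$ have opposite signs has positive probability. On $E$, any rule contradicts one of the two signs. Averaging over pairs, its two shortfalls sum to at least
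$$2\,\mathbb E\big[\min\{|\Pi_\xi(U_1,U_2)|,\,|\Pi_{\xi'}(U_1,U_2)|\}\,\mathbf 1_E\big].$$
This quantity is positive and does not depend on $n$. ∎

## Appendix D. Proofs of Technical Lemmas

### D.1 Proof of Lemma B.1

Write $\omega''=\nu\omega$. Since $\omega>0$ on all of $\mathbb R$, we have $\nu\ge0$.

If $\nu=0$, then $\omega$ is affine and positive, hence constant, and $K$ is quadratic. The measure $e^{-(\gamma_1^2+\gamma_2^2)s^2/2}G(ds)$ is then a multiple of a normal law. The probability measure $G$ has a density whose logarithm is quadratic, so it is normal. This case is excluded.

Thus $\nu=\alpha^2$ with $\alpha>0$, and $\omega=A_1e^{\alpha t}+A_2e^{-\alpha t}$ with $A_1,A_2\ge0$. If one coefficient vanished, then $K''$, and hence $K$, would grow exponentially at one end of the line. But completing the square gives $K(t)\le t^2/(2\gamma_1^2+2\gamma_2^2)$. Both coefficients are therefore positive.

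We can now write $\omega(t)=A\cosh(\alpha(t-t_0))$. Integrating $K''=\omega^{-2}$ gives
$$K'(t)=b+j\alpha\tanh(\alpha(t-t_0)),\qquad j=(A\alpha)^{-2}>0 .$$
The left side is the logarithmic derivative of the entire function $e^K$, so its meromorphic continuation has integer residues. The right side has poles with residue $j$. Hence $j$ is an integer, and
$$e^{K(t)}=\text{const}\cdot e^{bt}\cosh^j(\alpha(t-t_0)).$$
This is a finite sum of exponentials with exponents $b+\alpha(2l-j)$, $0\le l\le j$. By uniqueness of Laplace transforms, these points support $G$. ∎

### D.2 Proof of Lemma C.1

In either design, the points $U_i=(H_1(Z_i^1),H_2(Z_i^2))$ are independent, and the average of their CDFs is $C_\xi$. Let $\bar C_n$ be their empirical CDF, and put $\delta_n=\|\bar C_n-C_\xi\|_\infty$.

Lower-left quadrants have VC dimension two. Symmetrization and Dudley's entropy bound therefore give $\mathbb E\delta_n\le M_0/\sqrt n$ (Vershynin, 2018, Section 8.3). Neither step requires identical distributions. Changing one point changes $\delta_n$ by at most $1/n$, so McDiarmid's inequality gives the tail bound.

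The normalized rank $R_i^u/n$ is a marginal of $\bar C_n$ evaluated at $U_i^u$. Since $C_\xi$ has uniform marginals, $|R_i^u/n-U_i^u|\le\delta_n$. Consequently,
$$\bar C_n(p-\delta_n,q-\delta_n)\le C_n(p,q)\le\bar C_n(p+\delta_n,q+\delta_n).$$
A copula is 1-Lipschitz in each argument, so $\Delta_n\le3\delta_n$. ∎

### D.3 Proof of Lemma C.2

If $\xi_j\to\xi$, the joint laws of the two evaluations converge weakly. The limiting joint CDF is continuous, so the joint and marginal CDFs converge uniformly. Uniform convergence of the copulas follows from (1) and their Lipschitz property.

For normal noise, every derivative of the joint CDF has the form
$$\int\Phi^{(a)}(x-\gamma_1s)\,\Phi^{(b)}(y-\gamma_2s)\,G(ds).$$
These expressions converge pointwise and are bounded uniformly in the parameter. The bounds on the next derivatives make the convergence locally uniform. The same holds for the marginals. Since the limiting marginal densities are positive, the quantile functions converge locally uniformly with all derivatives. The claim follows by composition. ∎

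### D.4 Proof of Lemma C.3

Let $\mathbf d\Gamma(z)$ be the vector of derivatives $\partial^{\mathbf a}\Gamma(z)$ with $|\mathbf a|\le9$. By (2), $N[\Gamma_{pq}]=\Psi(\mathbf d\Gamma)$, where $\Psi$ is smooth on the open set where the corresponding $c$ and $\lambda$ are positive.

The compact set $\mathbf dC_{\xi_0}(Q)$ lies in this open set, and so does a compact neighborhood of it. By Lemma C.2, we can choose $\mathcal N$ and $\eta_0$ so that $\|C_\xi\|_{18}\le M$ and every segment from $\mathbf dC_\xi(z)$ to $\mathbf d\Gamma(z)$ stays in that neighborhood. This gives the two pointwise lower bounds.

With $g=\Gamma-C_\xi$, Taylor's theorem gives
$$I(\Gamma)-I(C_\xi)=\sum_{|\mathbf a|\le9}\int_Qw\,\Psi_{\mathbf a}(\mathbf dC_\xi)\,\partial^{\mathbf a}g+O(\|g\|_9^2),$$
where $\Psi_{\mathbf a}$ is the partial derivative of $\Psi$ in the coordinate indexed by $\mathbf a$. Integrate each term by parts $|\mathbf a|$ times. There are no boundary terms, because $w$ is supported in the interior of $Q$. The resulting coefficients of $g$ involve at most 18 derivatives of $C_\xi$ and are uniformly bounded. Hence
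$$|I(\Gamma)-I(C_\xi)|\le M\big(\|g\|_0+\|g\|_9^2\big).$$
The same argument applies to $J$.

By Proposition 4.1, $I(C_\xi)=\theta(\xi)J(C_\xi)$ and $J(C_{\xi_0})>0$. After shrinking $\mathcal N$ and $\eta_0$, we have $J(\Gamma)\ge J(C_{\xi_0})/2$. Since $|\theta(\xi)|\le1$,
$$\Big|\frac{I(\Gamma)}{J(\Gamma)}-\theta(\xi)\Big|\le\frac{|I(\Gamma)-I(C_\xi)|+|J(\Gamma)-J(C_\xi)|}{J(\Gamma)}\le M\big(\|g\|_0+\|g\|_9^2\big).\qquad∎$$
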